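# Global Optimality in Nonconvex Compressive Covariance Sensing Is NP-Hard on Every Near-Optimal Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sparse covariance matrix can be estimated from few quadratic measurements by least squares with a nonconvex penalty. Such problems are NP-hard when an adversary chooses the design. This leaves open whether the global optimum can be computed for the nearly isometric designs used in sensing. We answer this question for the minimax concave penalty, apart from one critical value of its shape parameter, at sparsity levels polynomially between $\sqrt m$ and the number $m$ of measurements. If the penalty is less concave than the loss is convex, a thresholding iteration finds the global optimum, as existing theory predicts. If it is more concave, we prove that computing the global optimum for all sparse signals is NP-hard on every compressive design whose restricted isometry constants are optimal up to logarithms. For Gaussian sensing vectors and Gaussian noise, it is NP-hard even to decide whether the oracle estimator is the global optimum, or to locate the optimum within a constant fraction of the usual statistical error bound. The same results hold for best subset selection in linear regression. Our reductions leave the design untouched and encode the hard instance in the signal.**

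***Index Terms*—Covariance matrix sensing, quadratic measurements, nonconvex statistical optimization, global optimality, best subset selection, NP-hardness.**

## I. Introduction

Covariance matrices underlie much of multivariate signal processing, and in high dimension they are costly to store. Compressive covariance sensing keeps only a small number of quadratic forms of the matrix. When the matrix is sparse, convex programming recovers it from a number of measurements nearly proportional to its sparsity [1].

The $\ell_1$ penalty shrinks large entries. Folded concave penalties [2], [3] remove this bias at the price of nonconvexity. Wang and Zhao [4] brought these penalties to covariance sensing and raised three questions: whether reconstruction is possible, whether a global optimum can be reached, and how local optima behave. They study the local solutions produced by majorization-minimization, and treat the second question only by simulation. The same question drives work on exact best subset selection [5] and on global search for nonconvex covariance estimators [6].

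Positive answers are known when the restricted curvature of the loss exceeds the concavity of the penalty. Sparse stationary points are then well behaved, and local methods reach them [7]–[9]. Beyond that range, the minimax concave penalty (MCP) has the same global minimizers as the $\ell_0$ penalty [10].

Negative answers have come in two forms. The NP-hardness proofs in [11], [12] build the hard instance into the design. The results in [13], and in [14] for decoding, allow the matrix to be fixed in advance, but it is still specially constructed. For isotropic Gaussian designs, there are geometric obstructions below the sample size at which the Lasso succeeds [15], and there is hardness under lattice assumptions when the signal is not identifiable [16]. None of these results covers a typical design with ample measurements. To our knowledge, NP-hardness was not known for such designs.

### A. Contributions

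We show that the hardness is a property of good designs themselves.

- **Every near-optimal design is hard (Theorem 6).** Given any compressive design with near-optimal restricted isometry constants, and any graph of suitable size, we construct a sparse, well-conditioned covariance matrix whose penalized estimate reveals a maximum cut.
- **Approximation is hard at the statistical scale (Theorem 7).** For Gaussian designs, it is NP-hard to tell whether the oracle estimator is the unique global minimizer or is far from every global minimizer. The distance is optimal up to a constant.
- **The boundary in the penalty is sharp.** Both theorems hold whenever the MCP parameter satisfies $b<1/2$. For $b>1/2$ the problem is solvable in polynomial time (Proposition 5). This easy half is known in substance [7]–[9], and we prove it only to have both halves in one model.

The main idea is that strong entries of the signal are always fitted, so their columns are projected out of the problem. By choosing where these entries sit, we can prescribe the Gram matrix that remains on a few other columns.

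Several ingredients are borrowed. Creating interactions through second-order effects is the idea behind perturbation gadgets [17]. We also use dependent random choice [18], greedy selection of a submatrix with large average [19], and orthogonal matching pursuit [20].

### B. Organization

Section II describes the model and the estimator. Section III gives the algorithm for the tractable case. Section IV states the results, Section V discusses their scope, and Section VI concludes. All proofs are in the appendices.

### C. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\odot$ denotes the entrywise product. For an index set $U$, $\mathbf 1_U$ is its indicator vector, $x_U$ is a restriction, and $\Phi_U$, $G_{UU}$ are submatrices. Constants $c,C$ may depend on the fixed parameters, and $m$ is sufficiently large. We write $X=\widetilde O(Y)$ if $|X|\le(\log m)^CY$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $m^{-\omega(1)}$.

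## II. Preliminaries

### A. The Measurement Model

Given sensing vectors $a_1,\dots,a_m\in\mathbb R^d$, we observe
$$y_i=a_i^\top\Sigma^*a_i+\eta_i,\qquad\text{that is,}\qquad y=\mathcal A(\Sigma^*)+\eta. \tag{1}$$
This is the model of [4] without sampling error in the covariance matrix. Let $\Theta_s$ be the set of rational symmetric matrices with spectrum in $[1/2,2]$ and at most $s$ nonzero entries above the diagonal.

### B. The Design Matrix

Let $\Phi$ have the $N=d(d-1)/2$ columns
$$\phi_{jl}=m^{-1/2}(a_{ij}a_{il})_{i\le m},\qquad j<l.$$
We usually label these by a single index. Fix $\kappa_4>1$, and represent the diagonal by the auxiliary columns
$$\chi_0=m^{-1/2}\mathbf 1,\qquad \chi_j=\big(m(\kappa_4-1)\big)^{-1/2}(a_{ij}^2-1)_{i\le m}.$$
Let $G$ be the Gram matrix of all these columns. Fix $C_*\ge5$ and put $L=(\log m)^{C_*}$.

**Definition 1 (Regular Design).** The design is *$s$-regular* if every set $U$ of at most $Ls$ columns, auxiliary columns included, satisfies
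$$\|G_{UU}-I\|\le L\sqrt{|U|/m}. \tag{2}$$

When $N\ge2m$, the Welch bound shows that the order $\sqrt{|U|/m}$ cannot be improved. The random designs of [4] attain it up to logarithms.

**Lemma 2.** *Suppose the $a_{ij}$ are i.i.d. from a fixed sub-Gaussian law with mean $0$, variance $1$ and fourth moment $\kappa_4$. Under Assumption 3 below, the design is $s$-regular w.o.p.*

### C. The Estimator

The MCP is $p_\lambda(t)=\lambda t-t^2/(2b)$ for $0\le t\le b\lambda$, and $p_\lambda(t)=b\lambda^2/2$ for larger $t$. We study the estimator of [4] with barrier parameter zero:
$$\min_{\Sigma\succ0}\ \frac1{2m}\|y-\mathcal A(\Sigma)\|^2+\sum_{j,l}p_\lambda(|\Sigma_{jl}|). \tag{3}$$
The *oracle estimator* $\widehat\Sigma^O$ is the least-squares fit on the support of $\Sigma^*$.

To normalize the problem, put
$$\theta=\lambda\sqrt{b/2},\quad \beta=\sqrt{2b},\quad x_{jl}=\Sigma_{jl}/\theta,\quad (\bar y,\bar\eta)=\frac{(y,\eta)}{2\theta\sqrt m}.$$
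Let $\mathcal V$ be the span of the $d$ vectors $(a_{ij}^2)_{i\le m}$, and let $Q$ project onto $\mathcal V^\perp$. Lemma 12 shows that fitting the diagonal reduces (3) to
$$\min_{x\in\mathbb R^N}\ \|Q(\bar y-\Phi x)\|^2+\sum_jq(x_j),\qquad q(t)=1-(1-|t|/\beta)_+^2. \tag{4}$$

Ordinary sparse regression is problem (4) with $Q=I$, data $\bar y=\Phi x^*+\bar\eta$, and no auxiliary columns. In that model we set $d=0$.

## III. Optimization Algorithm

Let $\mathcal H_s$ keep the $s$ entries of largest magnitude. For $\beta>1$, let
$$\mathcal S(u)=\arg\min_t\{(t-u)^2+q(t)\},$$
applied entrywise. This map is Lipschitz, vanishes for $|u|\le1/\beta$, and satisfies $|\mathcal S(u)-u|\le1$.

> **Algorithm 1: Two-phase thresholding.**
>
> 1. Start from $x=0$. Repeat $x\leftarrow\mathcal H_s\big(x+\Phi^\top Q(\bar y-\Phi x)\big)$ for $O(\log(d/\lambda))$ steps.
> 2. If $b>1/2$, repeat $x\leftarrow\mathcal S\big(x+\Phi^\top Q(\bar y-\Phi x)\big)$.
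> 3. Return the matrix with off-diagonal entries $\theta x$ and the diagonal fitted by least squares.

The first phase is iterative hard thresholding [21].

## IV. Computational Theory

### A. Assumptions

Fix $b>0$ and $\epsilon>0$, and let $c_1>0$ be a sufficiently small constant.

**Assumption 3.** *The parameters satisfy*
$$m^{1/2+\epsilon}\le s\le m^{1-2\epsilon},\qquad d\le3s,\qquad s\le N\le m^{C_*},\qquad 0<\lambda\le c_1/\sqrt s.$$

**Assumption 4.** *The noise is $\eta\sim\mathcal N(0,\sigma^2I)$, independent of the design, with $0\le\sigma\le c_1\lambda\sqrt{m/\log m}$.*

Assumption 4 includes both exact measurements and the usual tuning $\lambda\asymp\sigma\sqrt{\log m/m}$. The last condition of Assumption 3 says that the standard error bound $\lambda\sqrt s$ is small.

As is usual in compressed sensing, we ask for *uniform* guarantees: once the design and noise are drawn, an algorithm should work for every $\Sigma^*\in\Theta_s$.

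### B. What Can Be Computed

**Proposition 5.** *Let the design be $s$-regular, let Assumptions 3 and 4 hold, and let $b\ne1/2$. With probability at least $1-m^{-4}$, the following hold for all $\Sigma^*\in\Theta_s$.*

1. *Algorithm 1 returns a matrix within Frobenius distance $C\lambda\sqrt s$ of every global minimizer of (3).*
2. *If $b>1/2$, the global minimizer is unique, and the second phase converges to it geometrically.*

### C. Hardness Results and Consequences

The first theorem makes no probabilistic assumption on the design.

**Theorem 6 (Every Regular Design).** *Let $b<1/2$, and let Assumption 3 hold with $N\ge2m$ and $s\ge dm^\epsilon$. There is a randomized polynomial-time procedure that takes any $s$-regular design and any graph on $k\le m^{\epsilon/10}$ vertices, and with probability at least $0.9$ outputs $\Sigma^*\in\Theta_s$ with the following property.*

*For the exact measurements $y=\mathcal A(\Sigma^*)$, a maximum cut of the graph can be read off from any matrix within Frobenius distance $\theta/3$ of a global minimizer of (3).*

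By Lemma 2, this covers all the sub-Gaussian designs of [4] whenever $d^{1+\epsilon_0}\le m\le d(d-1)/4$ for a fixed $\epsilon_0>0$.

The second theorem enlarges the distance from order $\lambda$ to order $\lambda\sqrt s$, which matches Proposition 5.

**Theorem 7 (Hardness at the Statistical Scale).** *Let $b<1/2$ and $s=\lfloor d/2\rfloor$. Let the sensing vectors be independent standard Gaussians, and let Assumptions 3 and 4 hold. There is a randomized polynomial-time procedure that takes the design, the noise, a graph on $k\le m^{\epsilon/10}$ vertices and an integer $1\le\ell\le k^2$. With probability at least $1-m^{-3}$, it outputs $\Sigma^*\in\Theta_s$, with at most one nonzero off-diagonal entry per row, such that for the data (1):*

1. *If every cut has fewer than $\ell$ edges, then $\widehat\Sigma^O$ is the unique global minimizer of (3).*
2. *Otherwise, every global minimizer $\widehat\Sigma$ omits at least $c_2s$ true entries and satisfies*
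$$\|\widehat\Sigma-\widehat\Sigma^O\|_{\mathsf F}\ge c_2\lambda\sqrt s .$$

*Here $c_2>0$ is a constant.*

The theorem covers $m=\lfloor d^{\,t}\rfloor$ for every fixed $1<t<2$.

**Corollary 8.** *Let $b<1/2$, and consider polynomial-time algorithms, possibly randomized, that must succeed for all $\Sigma^*\in\Theta_s$.*

1. *Take any sequence of designs as in Theorem 6, one for each large $d$, with polynomial bit length. If an algorithm comes within $\theta/3$ of a global minimizer on these designs, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *In the setting of Theorem 7, let $m,\lambda,\sigma$ be polynomial-time computable in $d$. If an algorithm comes within $c_2\lambda\sqrt s/3$ of a global minimizer on a set of designs and noise vectors of probability at least $1/m$, then $\mathrm{NP}=\mathrm{RP}$.*

**Corollary 9 (Best Subset Selection).** *Let $m^{1/2+\epsilon}\le s\le m^{1-2\epsilon}$ and $s\le N\le m^{C_*}$. For $s$-sparse $x^*$ and $\bar y=\Phi x^*+\bar\eta$, consider*
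$$\min_x\ \|\bar y-\Phi x\|^2+\|x\|_0 .$$

1. *For every sequence of $s$-regular matrices with $N\ge2m$, and $\bar\eta=0$, coming within $1/3$ of a minimizer is hard in the sense of Corollary 8(1).*
2. *Let $\Phi$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $\bar\eta$ be white Gaussian noise of variance at most $c/\log m$. Coming within $c\sqrt s$ of a minimizer is hard in the sense of Corollary 8(2).*

## V. Discussion

### A. The Square-Root Scale

Two columns of a regular design have inner product $\widetilde O(m^{-1/2})$. Projecting out one further column changes it by about $1/m$. If $s$ columns are chosen so that these changes agree in sign, their total effect is about $s/m$. This overrides the original inner product once $s\gg\sqrt m$.

Covariance sensing lies naturally on this side of the threshold. A positive definite matrix has at least $d$ nonzero entries, and compression means $m<d^2$.

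### B. Scope of the Results

The hardness extends to every penalty lying between the MCP with $b<1/2$ and the $\ell_0$ penalty of the same height, since all of them have the same minimizers by Lemma 12. An example is the capped $\ell_1$ penalty $\lambda\min\{|t|,b'\lambda\}$ with $b'<1/4$.

The hard signal depends on the design and, in Theorem 7, on the noise. We therefore rule out uniform guarantees. We do not prove average-case hardness for a signal fixed before the design is drawn.

The hard signals have entries close to the selection threshold $\theta$, so a minimum-signal condition well above $\theta$ excludes them. Estimating $\Sigma^*$ itself remains easy. The cases $b=1/2$ and $s\le\sqrt m$ are left open.

## VI. Conclusion

For nonconvex covariance sensing, uniform access to the global optimum is decided by the shape of the penalty. Once its concavity exceeds the curvature of the loss, the problem is NP-hard on every near-optimal design in the stated range. For Gaussian designs, simple thresholding already locates the global optimum as accurately as any efficient method can, up to a constant factor, unless $\mathrm{NP}=\mathrm{RP}$.

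## References

[1] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[2] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

[3] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[4] W. Wang and Z. Zhao, "Optimal compressive covariance sensing via quadratic sampling based on nonconvex learning," manuscript.

[5] D. Bertsimas, A. King, and R. Mazumder, "Best subset selection via a modern optimization lens," *Ann. Statist.*, vol. 44, 2016.

[6] P. Das, T. Banerjee, and P. Bhuyan, "BLOC: A global optimization framework for sparse covariance estimation with non-convex penalties," arXiv:2603.29169, 2026.

[7] C.-H. Zhang and T. Zhang, "A general theory of concave regularization for high-dimensional sparse estimation problems," *Statist. Sci.*, vol. 27, 2012.

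[8] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *Ann. Statist.*, vol. 42, 2014.

[9] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

[10] E. Soubies, L. Blanc-Féraud, and G. Aubert, "A unified view of exact continuous penalties for $\ell_2$-$\ell_0$ minimization," *SIAM J. Optim.*, vol. 27, 2017.

[11] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[12] Y. Chen, Y. Ye, and M. Wang, "Approximation hardness for a class of sparse optimization problems," *J. Mach. Learn. Res.*, vol. 20, 2019.

[13] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

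[14] J. Bruck and M. Naor, "The hardness of decoding linear codes with preprocessing," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[15] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, 2022.

[16] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Sparse linear regression and lattice problems," in *Proc. TCC*, 2024.

[17] R. Oliveira and B. M. Terhal, "The complexity of quantum spin systems on a two-dimensional square lattice," *Quantum Inf. Comput.*, vol. 8, 2008.

[18] J. Fox and B. Sudakov, "Dependent random choice," *Random Structures Algorithms*, vol. 38, 2011.

[19] D. Gamarnik and Q. Li, "Finding a large submatrix of a Gaussian random matrix," *Ann. Statist.*, vol. 46, 2018.

[20] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[21] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

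[22] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Sharp bounds on the rate of convergence of the empirical covariance matrix," *C. R. Math.*, vol. 349, 2011.

[23] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

## Appendix A: Regular Designs and the Normalized Problem

Throughout the appendices, put $\mu=m^{-1/2}$, $\delta=\sqrt{s/m}$ and $\nu=m^{-\epsilon}$. Our assumptions give
$$\epsilon\le1/6,\qquad \delta\le\nu,\qquad \mu\le\nu\delta^2,\qquad s^{-1/2}\le\nu,\qquad k\le\nu^{-1/10}. \tag{5}$$

For a set $B$ of columns of $\Phi$, let $P_B$ project onto $\mathcal V+\operatorname{span}\Phi_B$. Put $Q_B=I-P_B$ and $G^B=\Phi^\top Q_B\Phi$. For disjoint $B,U$, the Schur complement identity reads
$$\langle u,Q_{B\cup U}v\rangle=\langle u,Q_Bv\rangle-(\Phi_U^\top Q_Bu)^\top(G^B_{UU})^{-1}(\Phi_U^\top Q_Bv). \tag{6}$$

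### A. Proof of Lemma 2

We use [20, Theorem 12.31]. Suppose $n$ orthonormal functions bounded by $K_0$ are sampled at $m$ independent points. With probability at least $1-n^{-\log^3n}$, the normalized sampling matrix has restricted isometry constant of order $u$ at most $CK_0\log^2(n)\sqrt{u/m}$, provided this number is below one.

Condition on the overwhelmingly probable event that all $|a_{ij}|\le\log m$. The features defining our columns are then bounded by $C\log^2m$, and their population Gram matrix is $I+m^{-\omega(1)}$. Orthonormalizing them changes each by $m^{-\omega(1)}$. Apply the cited theorem and take a union bound over $u\le Ls$. The same proof covers Gaussian regression. ∎

### B. Technical Lemmata

From now on the design is $s$-regular.

**Lemma 10.** *If $B,U$ are disjoint and have size $O(s)$, then*
$$\|P_B\Phi_U\|=\widetilde O(\delta),\qquad \|G^B_{UU}-G_{UU}\|=\widetilde O(\delta^2).$$
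*The same holds if $\mathcal V$ is omitted from the definition of $P_B$.*

*Proof:* The range of $P_B$ lies in the span of the set $E$ consisting of $B$ and the auxiliary columns. By (2), $\|P_B\Phi_U\|\le\|G_{EE}^{-1/2}\|\,\|G_{EU}\|=\widetilde O(\delta)$. Squaring gives the second bound. ∎

Fix a small constant $c_0$. If $c_1$ is small enough, a chi-squared tail bound and a union bound show that, with probability at least $1-m^{-4}$,
$$\|\operatorname{Proj}_{\operatorname{span}U}\bar\eta\|^2\le c_0^2|U|\quad\text{for every set $U$ of columns, auxiliary ones included.} \tag{7}$$
We work on this event. Write $x^*$ for the normalized off-diagonal part of $\Sigma^*\in\Theta_s$.

**Lemma 11.** *If the objective in (3) is no larger at a symmetric matrix $\Sigma$ than at $\Sigma^*$, then*
$$\sum_jq(x_j)\le Cs,\qquad \|x-x^*\|_1\le Cs,\qquad \|\Sigma-\Sigma^*\|_{\mathsf F}\le C\theta\sqrt s .$$

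*Proof:* Put $t=s+\sum_jq(x_j)$ and $v=\mathcal A(\Sigma-\Sigma^*)/(2\theta\sqrt m)$. Dividing the objective by $b\lambda^2$ gives
$$\|v\|^2+t\le2\langle\bar\eta,v\rangle+Cs. \tag{8}$$

Since $q(u)\ge c\min\{|u|,1\}$, we can write $x-x^*=x'+x''$ with $\|x'\|_0\le Ct$ and $\|x''\|_1\le Ct$. Sampling $\lceil t\rceil$ coordinates proportionally to $|x''_j|$ (Maurey's method) gives a vector $\tilde x$ with
$$\|\tilde x\|_0\le\lceil t\rceil,\qquad\|\tilde x\|_1\le Ct,\qquad \|x''-\tilde x\|^2+\|\Phi(x''-\tilde x)\|^2\le Ct .$$

The vector $v'=v-\Phi(x''-\tilde x)$ lies in the span of $Ct$ columns. Apply (7) to this span, and to single columns for $v-v'$. This gives
$$\langle\bar\eta,v\rangle\le Cc_0(\sqrt t\,\|v\|+t).$$
For small $c_0$, (8) yields $\|v\|^2+t\le Cs$.

Now (2) applies to $v'$. It bounds both $\|x'+\tilde x\|$ and $\|\operatorname{diag}(\Sigma-\Sigma^*)\|/\theta$ by $C\sqrt s$. Hence $x'$ and $x''$ sum to a vector of norm $O(\sqrt s)$. Moreover $\|x-x^*\|_1\le\|x'+\tilde x\|_1+\|x''-\tilde x\|_1\le Cs$. ∎

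**Lemma 12.** *Global minimizers of (3) exist. They are exactly the minimizers of (4), completed by the least-squares diagonal. If $b<1/2$, they are the least-squares fits on the sets $S$ that minimize*
$$f(S)=\|Q_S\bar y\|^2+|S|, \tag{9}$$
*and each such set has size $O(s)$.*

*Proof:* By Lemma 11 and Assumption 3, the sublevel set in that lemma is compact. It consists of positive definite matrices whose diagonal entries exceed $b\lambda$. We may therefore drop the constraint and replace each diagonal penalty by its maximum value. Minimizing over the diagonal gives (4).

If $\beta<1$, the objective in (4) is strictly concave in $x_j$ on $(0,\beta)$ and on $(-\beta,0)$, because $\|Q\phi_j\|^2<\beta^{-2}$. Every minimizer thus satisfies $\sum_jq(x_j)=\|x\|_0$. Since $\sum_jq(x_j)\le\|x\|_0$ everywhere, the two penalties have the same minimizers, as in [10]. Lemma 11 bounds the support size. ∎

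### C. Proof of Proposition 5

Both phases threshold the vector $x^*+e$, where
$$e=\Phi^\top Q\bar\eta-(G^\emptyset-I)(x-x^*).$$
Split $x-x^*$ into blocks of $s$ entries in decreasing order of magnitude. By (2), (7) and Lemma 10, every $U$ with $|U|\le2s$ satisfies
$$\|e_U\|\le3c_0\sqrt s+o(1)\big(\|x-x^*\|+\|x-x^*\|_1/\sqrt s\big). \tag{10}$$

A hard-thresholding step $x\mapsto x^+$ satisfies $\|x^+-x^*\|\le2\|e_U\|$, where $U$ is the union of the supports of $x^+$ and $x^*$. The first phase therefore reaches
$$\mathcal X=\{x:\ |\operatorname{supp}x\setminus\operatorname{supp}x^*|\le s,\ \ \|x-x^*\|\le3\sqrt s\}.$$

Let $\beta>1$, and suppose $x\in\mathcal X$ or $x$ satisfies the bounds of Lemma 11. For $c_0<1/(4\beta)$, (10) shows that fewer than $s$ entries of $e$ exceed $1/\beta$ in magnitude. Hence $\mathcal S(x^*+e)\in\mathcal X$.

Two points of $\mathcal X$ and their images involve at most $5s$ coordinates. By (2) and Lemma 10, the second-phase map is thus a contraction on $\mathcal X$. Every global minimizer is stationary, so it is a fixed point, and it lies in $\mathcal X$ by the previous paragraph. This proves uniqueness and convergence.

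Finally, by (2) the fitted diagonal is a Lipschitz function of $x$ on $O(s)$-sparse vectors. Lemmas 11 and 12 now give the first claim. ∎

## Appendix B: Hardness on Every Regular Design

### A. Technical Lemmata

The next lemma prescribes the inner products of a few vectors by choosing which other columns to project out.

Let $\psi_a$ be a family of at most $k+1$ vectors. Each is a combination of columns from a common set of size at most $s$, with a unit coefficient vector. Let $B_0$ and $\mathcal T$ be column sets disjoint from that set and from each other, with $|B_0|\le s$ and $|\mathcal T|\ge s/6$. For $t\in\mathcal T$ and a pair $e=\{a,a'\}$ of distinct labels, put
$$v_{ta}=\sqrt m\,\langle\phi_t,\psi_a\rangle,\qquad \pi_{te}=v_{ta}v_{ta'} .$$
An overline denotes the average over $t\in\mathcal T$.

**Lemma 13.** *Suppose that, for all labels and all pairs $e\ne e'$,*

- *(a) $v_{ta}=\widetilde O(1)$;*
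- *(b) $\langle\psi_a,Q_{B_0}\psi_{a'}\rangle=\widetilde O(\nu\delta^2)$ for $a\ne a'$;*
- *(c) $\overline{\pi_e}=\widetilde O(\nu)$, $\overline{\pi_e\pi_{e'}}=\widetilde O(\nu)$, and $\overline{\pi_e^2}\ge1/(500k^2)$.*

*Given targets $W_e\in[-1,1]$, one can sample $T\subseteq\mathcal T$ in polynomial time so that, w.o.p., $|T|\le s/4$ and*
$$\langle\psi_a,Q_{B_0\cup T}\psi_{a'}\rangle=\rho W_{aa'}+\widetilde O(\nu\delta^2)\qquad(a\ne a'). \tag{11}$$
*Here $\rho=\delta^2/(12\Lambda)$ and $\Lambda=k^4(\log m)^C$.*

*Proof:* Put $h_t=\sum_eW_e\pi_{te}/\overline{\pi_e^2}$. By (a) and (c), $|h_t|\le\Lambda$ for a suitable $C$. Include each $t$ independently with probability
$$\frac{s}{12|\mathcal T|}\Big(1-\frac{h_t}{\Lambda}\Big)\in[0,1].$$
Then $\mathbb E|T|\le s/6$. By (c), $\overline{h\pi_e}=W_e+\widetilde O(k^4\nu)$. Bernstein's inequality gives $|T|\le s/4$ and
$$\frac1m\sum_{t\in T}\pi_{te}=-\rho W_e+\widetilde O\big(\nu\delta^2+\sqrt s/m\big)$$
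w.o.p. By (2) and Lemma 10,
$$\|\Phi_T^\top\psi_a\|=\widetilde O(\delta),\qquad \|\Phi_T^\top P_{B_0}\psi_a\|=\widetilde O(\delta^2),\qquad \|(G^{B_0}_{TT})^{-1}-I\|=\widetilde O(\delta).$$
The term subtracted in (6) is therefore $m^{-1}\sum_{t\in T}\pi_{te}+\widetilde O(\delta^3)$. Condition (b) and (5) complete the proof. ∎

For a vertex set $D$, let $\operatorname{cut}(D)$ be the number of edges leaving $D$.

**Lemma 14.** *Identify the vertices of a graph with a set $K$ of $k$ columns, and let $W$ be its adjacency matrix. Suppose $B$ is disjoint from $K$, has size $O(s)$, and satisfies $G^B_{ij}=\rho W_{ij}+\widetilde O(\nu\delta^2)$ for distinct $i,j\in K$. Define $w$, supported on $K$, by*
$$w_i=\big((1-\rho\deg i)/G^B_{ii}\big)^{1/2}.$$
*Then $w_i=1+\widetilde O(\delta^2)$ and, uniformly over $D\subseteq K$,*
$$\|Q_{B\cup(K\setminus D)}\Phi w\|^2-|D|=-\rho\operatorname{cut}(D)+o(\rho). \tag{12}$$

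*Proof:* By (2), (5) and Lemma 10, all entries of $G^B_{KK}-I$ are $\widetilde O(\delta^2)$. This gives the estimate on $w_i$. By (6), the squared norm in (12) equals $w_D^\top G^B_{DD}w_D+\widetilde O(k^3\delta^4)$, and
$$w_D^\top G^B_{DD}w_D=|D|-\rho\sum_{i\in D}\deg i+\rho\sum_{i,j\in D}W_{ij}+\widetilde O(k^2\nu\delta^2).$$
The two sums combine to $-\rho\operatorname{cut}(D)$. Both errors are $o(\rho)$, because $k^6\nu$ and $k^7\delta^2$ are polynomially small by (5). ∎

### B. Proof of Theorem 6

**Step 1: Choosing the vertex columns.** Take any $2m$ columns of $\Phi$, and let $H$ be their Gram matrix with its diagonal set to zero. Its entries are $\widetilde O(\mu)$. Splitting the columns into $O(m/s)$ blocks of size at most $s$ and applying (2) gives
$$\|H\|=\widetilde O(m\delta/s)=\widetilde O(1/\delta).$$

The Gram matrix has rank at most $m$ and trace $(2+o(1))m$. Hence $\|H\|_{\mathsf F}^2\ge(2-o(1))m$. Put $n_t=\sum_iH_{it}^2$. By the Cauchy–Schwarz inequality, $Z=\sum_tn_t^2\ge m$.

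Draw $t_0$ with probability $n_{t_0}^2/Z$. Given $t_0$, draw $i_1,\dots,i_k$ independently with probabilities $H_{it_0}^2/n_{t_0}$. For $a\ne a'$,
$$\mathbb P(i_a=i,\ i_{a'}=j)=Z^{-1}\sum_tH_{it}^2H_{jt}^2 .$$
There are $4m^2$ ordered pairs $(i,j)$. A union bound therefore shows that, with probability at least $0.99$, all chosen pairs satisfy
$$\sum_tH_{i_at}^2H_{i_{a'}t}^2\ge\frac1{200k^2m}. \tag{13}$$

Also $\mathbb P(n_{t_0}<0.1)\le0.02$. When $n_{t_0}\ge0.1$, each column is drawn with probability $\widetilde O(1/m)$. The indices $i_a$ are then distinct with probability $1-o(1)$, and every fixed vector $u$ satisfies
$$\mathbb E\big[(Hu)_{i_a}^2\mid t_0\big]=\widetilde O(\|H\|^2\|u\|^2/m)=\widetilde O(\|u\|^2/s). \tag{14}$$

Let $K=\{i_1,\dots,i_k\}$, $\psi_a=\phi_{i_a}$ and $B_0=\emptyset$. Let $\mathcal T$ consist of the other $2m-k$ columns.

**Step 2: Checking the hypotheses of Lemma 13.** Condition (a) follows from (2). Condition (b) follows from (2) and $\|P_\emptyset\psi_a\|^2=\widetilde O(d/m)$, since $d/m\le\nu\delta^2$.

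For (c), we may average over all $2m$ columns with $v_{ta}=\sqrt mH_{i_at}$, at a cost of $\widetilde O(k/m)$. The lower bound on $\overline{\pi_e^2}$ then follows from (13).

In $\pi_e$, and in $\pi_e\pi_{e'}$ for $e\ne e'$, some label $a$ occurs exactly once. The corresponding average equals $(Hu)_{i_a}/(2\sqrt m)$, where $u$ is the product of the remaining factors. This vector is conditionally independent of $i_a$, and $\|u\|^2=\widetilde O(m)$. By (14), the average has second moment $\widetilde O(1/s)$.

All these averages are thus at most $\nu$ in magnitude, except with probability $\widetilde O(k^4/(s\nu^2))=o(1)$.

**Step 3: The signal.** Apply Lemma 13 with the adjacency matrix as target, and then Lemma 14 with $B=T$. Let $\Sigma^*$ have unit diagonal and
$$x^*=2\cdot\mathbf 1_T+w,\qquad S^*=T\cup K .$$
Since $\|\Sigma^*-I\|_{\mathsf F}\le C\lambda\sqrt s$, we have $\Sigma^*\in\Theta_s$.

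Let $S$ minimize (9). Put $D=S^*\setminus S$ and $J=S\setminus S^*$. By (2) and Lemmas 10 and 12,
$$0\ge f(S)-f(S^*)\ge\big(1-\widetilde O(\delta)\big)\|x_D^*\|^2-|D|+|J|\ge2|D\cap T|+|J|-\widetilde O(k\delta).$$
The last error is below one. Hence $J=\emptyset$ and $D\subseteq K$. Comparing all subsets of $K$ in (12) shows that $D$ is a maximum cut.

At a minimizer, each nonzero coefficient satisfies $x_j^2\|Q\phi_j\|^2\ge1$, since otherwise deleting it would lower the objective. Thus $|x_j|\ge0.9$, and any matrix within $\theta/3$ of the minimizer determines $D$. The total failure probability is at most $0.03+o(1)$. ∎

## Appendix C: Hardness at the Statistical Scale

We add a set $R$ of order $s$ columns that an optimal solution either keeps entirely or drops entirely. A maximum cut will break the tie between these two choices.

Define the *pool* to be the $s$ columns $\phi_{2j-1,2j}$. In regression, take the first $s$ columns. Pool columns are independent and have the form $\mu\,\omega_j\odot\zeta_j$, where $\zeta_j$ is standard Gaussian. The vector $\omega_j$ is an independent standard Gaussian in the covariance model, and equals $\mathbf 1$ in regression.

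### A. Technical Lemmata

**Lemma 15.** *Let $\phi_j$ be any column. Suppose $v$ is determined by the pool columns other than $\phi_j$, the squares $a_{il}^2$, and independent randomness. Then $\langle\phi_j,v\rangle=\widetilde O(\mu\|v\|)$ w.o.p.*

*Proof:* We can reverse any one entry of $\phi_j$ while preserving the joint law and the variables that determine $v$. For a pool column, reverse one of its two factors in that row. For any other column, reverse one factor together with its pool partner, if it has one. In regression the claim is immediate.

The signs of $\phi_j$ are therefore conditionally independent and uniform. Apply Hoeffding's inequality with $\|\phi_j\|_\infty=\widetilde O(\mu)$. ∎

Let $\kappa$ be a large absolute constant, and put
$$p_\kappa=\mathbb P(\kappa\le\mathcal N(0,1)\le\kappa+1),\qquad r=\lfloor p_\kappa s/10\rfloor,\qquad \gamma=\kappa\sqrt{r/m}.$$
Thus $r\asymp s$ and $\gamma\asymp\delta$. Reserve disjoint subsets $A_1,\mathcal P,K,\mathcal T$ of the pool, of sizes $r,\lfloor s/5\rfloor,k,\lfloor s/5\rfloor$.

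**Lemma 16.** *W.o.p., one can find $A_2\subseteq\mathcal P$ of size $r$ such that the Gram matrix of $A_1\cup A_2\cup K$ is*
$$I-\gamma M+E,\qquad M=\frac1r\big(\mathbf 1_{A_1}\mathbf 1_{A_2}^\top+\mathbf 1_{A_2}\mathbf 1_{A_1}^\top\big),\qquad\|E\|\le10^{-4}\gamma. \tag{15}$$
*The choice uses only the columns in $A_1\cup\mathcal P$ and their vectors $\omega_j\odot\omega_j$.*

*Proof:* Let $e$ be the unit vector along $\Phi\mathbf 1_{A_1}$. For $j\in\mathcal P$, put
$$e_j=\frac{\omega_j\odot e}{\|\omega_j\odot e\|},\qquad \xi_j=\langle\zeta_j,e_j\rangle=\frac{\sqrt m\,\langle\phi_j,e\rangle}{\|\omega_j\odot e\|}.$$
The $\xi_j$ are independent standard normals. They are independent of $\Phi_{A_1}$, of the $\omega_j$, and of the vectors $\zeta_j-\xi_je_j$. Let $A_2$ be the first $r$ indices with $-\xi_j\in[\kappa,\kappa+1]$. These exist w.o.p.

For the analysis, replace each selected $\xi_j$ by a fresh standard normal $\xi_j'$. This turns $\Phi_{A_1\cup A_2\cup K}$ into a matrix $\Phi'$ with i.i.d. entries of the original law.

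We use the following result of [22]. Let $m\ge n$ independent isotropic vectors in $\mathbb R^n$ have uniformly sub-exponential marginals, and suppose their norms are all $O(\sqrt n)$ with probability at least $1-e^{-\sqrt n}$. Then their empirical covariance is within $C\sqrt{n/m}$ of $I$, with probability at least $1-2e^{-c\sqrt n}$.

The rows of $\sqrt m\,\Phi'$ meet these conditions with absolute constants. For product entries, the norm condition follows from $\|\omega\odot\zeta\|\le\|\omega\|_4\|\zeta\|_4$ and Gaussian concentration. Hence
$$\|\Phi'^\top\Phi'-I\|\le C_0\sqrt{r/m},$$
where $C_0$ does not depend on $\kappa$.

For $j\in A_2$,
$$\phi_j-\phi'_j=\mu u_j\,e+\mu u_j\,(\omega_j\odot\omega_j-\mathbf 1)\odot e,\qquad u_j=\frac{\xi_j-\xi'_j}{\|\omega_j\odot e\|}.$$
By Bernstein's inequality, w.o.p. $\|e\|_\infty=\widetilde O(\mu)$ and $\|\omega_j\odot e\|=1+\widetilde O(\mu)$. Consequently $\|u\|_\infty=\widetilde O(1)$ and $\|u+\kappa\mathbf 1\|\le3\sqrt r$.

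The vectors $\mu(\omega_j\odot\omega_j-\mathbf 1)$ are $\sqrt2$ times auxiliary columns, or zero in regression. By (2), the second terms above form a matrix of norm $\widetilde O(\mu)$. Since $\|\Phi\mathbf 1_{A_1}\|=(1+o(1))\sqrt r$, we obtain
$$\Phi_{A_1\cup A_2\cup K}=\Phi'\Big(I-\frac\gamma r\mathbf 1_{A_1}\mathbf 1_{A_2}^\top\Big)+E',\qquad\|E'\|\le4\sqrt{r/m}.$$
Expanding the Gram matrix gives (15) with $\|E\|\le(C_0+9)\sqrt{r/m}$. Take $\kappa=10^4(C_0+9)$. ∎

We will use the elementary bound $\|M_{UU}\|\le|U|/(2r)$.

The following form of orthogonal matching pursuit turns Euclidean bounds into entrywise bounds. Start with an orthogonal projector $\Pi$, the residual $\Pi v$, and thresholds $t_j$ on a set of eligible columns. While some eligible column has inner product with the residual exceeding $t_j$ in magnitude, add it to a set $U$. Then recompute the residual by projecting out $\ker\Pi+\operatorname{span}\Phi_U$.

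**Lemma 17.** *At every stage of this pursuit,*
$$\|t_U\|^2\,\lambda_{\min}(\Phi_U^\top\Pi\Phi_U)\le\big(1+\widetilde O(\mu)\big)\|\Phi_U^\top\Pi v\|^2 .$$

*Proof:* Adding $j$ lowers the squared residual norm by at least $t_j^2/\|\phi_j\|^2$. The total decrease is $g^\top(\Phi_U^\top\Pi\Phi_U)^{-1}g$, where $g=\Phi_U^\top\Pi v$. ∎

### B. Proof of Theorem 7

**Step 1: First pursuit.** Let $R_0=A_1\cup A_2$. Run the pursuit with $\Pi=I$, $v=\Phi\mathbf 1_{R_0}$, eligible set $R_0$, and all thresholds equal to $1-0.95\gamma$.

Suppose it reaches $|U|=\lceil r/1000\rceil$. By (15),
$$\|\Phi_U^\top v\|\le(1-\gamma)\sqrt{|U|}+10^{-4}\gamma\sqrt{2r}\le(1-0.99\gamma)\sqrt{|U|},$$
while $\lambda_{\min}(G_{UU})\ge1-0.001\gamma$. This contradicts Lemma 17.

The pursuit therefore stops at a set $U_1$ with $|U_1|\le r/1000$. Let $z_1$ be its final residual, and put
$$R_1=R_0\setminus U_1,\qquad B_0=(A_1\cup\mathcal P)\setminus R_1 .$$

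**Step 2: Encoding the graph.** Let $\psi_1,\dots,\psi_k$ be the columns of $K$, and let $\psi_0=\Phi\mathbf 1_{R_1}/\sqrt{|R_1|}$. Lemma 15 gives conditions (a) and (b) of Lemma 13. It also gives $\langle\psi_a,\psi_{a'}\rangle=\widetilde O(\mu)$ for $a\ne a'$.

The columns in $\mathcal T$ are independent of the $\psi_a$. Conditionally on these vectors, $\mathbb E\pi_{te}=\widetilde O(\mu)$. The mean of $\pi_{te}\pi_{te'}$ is the sum of the three Gaussian pairings and a fourth-cumulant term.

The cumulant term is $\widetilde O(\mu^2)$, since at least two of the four vectors are columns of $K$ and have entries $\widetilde O(\mu)$. If $e\ne e'$, each pairing contains an inner product of distinct vectors and is $\widetilde O(\mu)$. If $e=e'$, the pairings sum to $1+o(1)$. Truncation and Hoeffding's inequality place the empirical averages within $\widetilde O(s^{-1/2})$ of these means. This proves (c).

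Apply Lemma 13 with the adjacency matrix as target on $K$, and with $W_{0i}=-1$ for all $i\in K$. Call the resulting set $T$.

**Step 3: Second pursuit.** Run the pursuit with $\Pi=Q_{B_0\cup T\cup K}$ and $v=\Phi\mathbf 1_{R_1}$, with all remaining pool columns eligible. Use $t_j=1-0.9\gamma$ on $R_1$ and $t_j=1/2$ elsewhere.

Put $g_j^0=\langle\phi_j,z_1\rangle$ on $R_1$, and $g_j^0=\langle\phi_j,v\rangle$ on the other eligible columns. Step 1 and Lemma 15 give $|g_j^0|\le(1-0.05\gamma)t_j$. Lemma 10 gives
$$\|\Phi_U^\top\Pi v-g_U^0\|=\widetilde O(\delta^2\sqrt s).$$

As long as $|U|\le\lceil\delta s\rceil$, we have $\lambda_{\min}(\Phi_U^\top\Pi\Phi_U)\ge1-\widetilde O(\delta^{3/2})=1-o(\gamma)$. Lemma 17 then yields $0.04\gamma\|t_U\|=\widetilde O(\delta^2\sqrt s)$. Hence the pursuit never reaches size $\lceil\delta s\rceil$, and it stops with
$$|U|=\widetilde O(\delta^2s).$$

Define
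$$R=R_1\setminus U,\qquad B=B_0\cup T\cup U,\qquad z=Q_{B\cup K}\Phi\mathbf 1_R .$$
The stopping rule, together with Lemma 15 for columns outside the pool, gives
$$|\langle\phi_j,z\rangle|\le1-0.9\gamma\quad(j\in R),\qquad |\langle\phi_j,z\rangle|\le\tfrac12\quad(j\notin R). \tag{16}$$

The set $U$ is too small to disturb the encoding. By (2) and Lemma 10,
$$\|\Phi_U^\top Q_{B_0\cup T}\psi_i\|=\widetilde O(\delta^2)\quad(i\in K),\qquad \|\Phi_U^\top Q_{B_0\cup T}\psi_0\|=\widetilde O(\delta).$$
By (6), the inner products in (11) change by $\widetilde O(\delta^3)$. Thus (11) holds with $B$ in place of $B_0\cup T$. Take $w$ from Lemma 14.

**Step 4: The signal.** We can write $z=Q_B\Phi(\mathbf 1_R+h)$, where $h$ is supported on $K$ and
$$h_K=-(G^B_{KK})^{-1}G^B_{KR}\mathbf 1 .$$
Since $W_{0i}=-1$, each entry of $G^B_{KR}\mathbf 1$ equals $-(1+o(1))\rho\sqrt{|R_1|}$. The absolute row sums of $G^B_{KK}-I$ are $o(1)$. Therefore $h_i=(1+o(1))\rho\sqrt{|R_1|}$. By (5), $h_i/\gamma\to\infty$.

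Choose $\alpha>0$ so that
$$\alpha^2\|z\|^2=|R|+\rho(\ell-\tfrac12). \tag{17}$$
Both $R\cap A_1$ and $R\cap A_2$ have size at least $0.998r$. By (15) and Lemma 10,
$$1-1.001\gamma\le\|z\|^2/|R|\le1-0.997\gamma .$$
It follows that $1+0.49\gamma\le\alpha\le1+0.51\gamma$. Put
$$x^O=\sqrt s\,\mathbf 1_B+\alpha(\mathbf 1_R+h)+w,\qquad S^*=B\cup R\cup K .$$
Every entry of $x^O$ on $S^*$ lies between $1+0.49\gamma$ and $2\sqrt s$.

Let $\widehat\Sigma^O$ have unit diagonal and off-diagonal part $\theta x^O$. Obtain $\Sigma^*$ from it by subtracting the least-squares fit of $\eta$ on the diagonal and $S^*$. The data (1) then satisfy
$$\bar y\in\mathcal V+\Phi x^O+\eta',\qquad\eta'=Q_{S^*}\bar\eta .$$

The set $S^*$ was chosen independently of the noise. By Assumption 4, with probability at least $1-m^{-4}$, all $|\langle\phi_j,\eta'\rangle|$ and all normalized off-diagonal coefficients of the noise fit are at most $0.1$. Hence $\Sigma^*$ has off-diagonal support $S^*$, and $\widehat\Sigma^O$ is its oracle estimator.

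Since $S^*$ lies in the pool, it is a matching, and $\|\widehat\Sigma^O-I\|\le2\theta\sqrt s$. By (2) and (7), the noise fit has Frobenius norm $O(\theta\sqrt s)$. Thus $\Sigma^*\in\Theta_s$.

**Step 5: Any optimal set other than $S^*$ drops most of $R$.** Let $S$ minimize (9). Put $D=S^*\setminus S$ and $J=S\setminus S^*$.

The vector $\eta'$ is orthogonal to $\mathcal V$ and to the columns of $S^*$. By (6), $\|P_S\eta'\|^2\le0.02|J|$. Expanding $\|Q_S(\Phi x_D^O+\eta')\|^2$ and using Lemma 10 gives
$$0\ge f(S)-f(S^*)\ge\|\Phi x^O_D\|^2-\widetilde O(\delta^2)\|x^O_D\|^2-|D|+|J|/2. \tag{18}$$

If $D$ meets $B$, the right side is at least $(1-o(1))(s+|D|-1)-|D|>0$, because $|D|\le s$. Hence $D\subseteq R\cup K$.

Put $n=|D\cap R|$. Substituting (15) into (18), and using $x_j^O\ge1+0.49\gamma$, gives
$$0\ge\gamma\big(0.97|D|-0.51n^2/r\big)+|J|/2 .$$
If $n\le1.9r$, this forces $D=J=\emptyset$. Since $n\le2r$ always, every optimal set $S\ne S^*$ satisfies
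$$B\subseteq S,\qquad |R\setminus S|>1.9r,\qquad|R\cap S|<0.1r,\qquad|J|\le5\gamma r. \tag{19}$$

**Step 6: Such a set gains nothing outside $B\cup K$.** Let $S$ satisfy (19). Put $S_0=B\cup(S\cap K)$ and $V=S\setminus S_0=(S\cap R)\cup J$. We have the orthogonal decomposition
$$Q_{S_0}\bar y=\alpha z+Q_{S_0}\Phi w+\eta'. \tag{20}$$

Let $g=\Phi_V^\top Q_{S_0}\bar y$. The middle term of (20) contributes $\widetilde O(k\delta^2)=o(\gamma)$ to each entry of $g$. The last term contributes zero on $R$ and at most $0.1$ on $J$. By (16),
$$\|g\|_\infty\le1-0.38\gamma .$$

Split $g$ into its parts on $S\cap R$ and on $J$. By (15) and (19), the first part alone contributes at most $0.051\gamma|V|$ to $|g^\top(G_{VV}-I)g|$. By (2), the terms involving the second part contribute
$$\widetilde O\big(\sqrt{|V|/m}\,\sqrt{|J|\,|V|}\big)=\widetilde O(\delta^{3/2})\,|V| .$$

Moreover, $(G^{S_0}_{VV})^{-1}=I-(G_{VV}-I)+\widetilde O(\delta^2)$ in spectral norm. Identity (6) now gives
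$$f(S)-f(S_0)=|V|-g^\top(G^{S_0}_{VV})^{-1}g\ge|V|\big(1-(1-0.38\gamma)^2-0.06\gamma\big).$$
This is positive unless $V=\emptyset$. Every optimal set is therefore either $S^*$ or of the form $B\cup(K\setminus D_0)$ with $D_0\subseteq K$.

**Step 7: The cut breaks the tie.** For every $D_0\subseteq K$, equations (12), (17) and (20) give
$$f\big(B\cup(K\setminus D_0)\big)-f(S^*)=\rho\big(\ell-\tfrac12-\operatorname{cut}(D_0)+o(1)\big).$$

If all cuts have fewer than $\ell$ edges, this is always positive. Then $S^*$ is the only optimal set, and Lemma 12 gives the first claim.

Otherwise $S^*$ is not optimal, and every minimizer vanishes on $R$. Since $|R|\ge r$ and $x_j^O\ge1$ on $R$, its distance from $\widehat\Sigma^O$ is at least $\theta\sqrt r$. As $r\asymp s$, the second claim follows.

Two events on the noise each fail with probability at most $m^{-4}$, and all other events hold w.o.p. ∎

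## Appendix D: Proofs of the Corollaries

### A. Finite Precision

Both reductions use linear algebra, comparisons, square roots and coin tosses. Round the Gaussian variables symmetrically to $m$ binary digits, and compute the irrational normalized quantities to the same precision.

Rounding preserves the independence and sign symmetry used above. It leaves the selection in Lemma 16 unchanged w.o.p. All other quantities move by exponentially small amounts, while the comparisons that determine the optimal support have inverse-polynomial margins. The reductions therefore run in polynomial time in the bit model.

### B. Proof of Corollary 8

Maximum cut is NP-complete [23]. For the first claim, choose $d$ polynomially large in the size of the graph, and take the design and its parameters as advice. Theorem 6 and the assumed algorithm produce a maximum cut with constant probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$.

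For the second claim, the reduction knows $\widehat\Sigma^O$. It can decide whether a cut of size $\ell$ exists by testing whether the algorithm's output is farther than $c_2\lambda\sqrt s/2$ from $\widehat\Sigma^O$. Repetition makes the error due to the algorithm's own randomness negligible.

By self-reducibility, polynomially many correct decisions produce an actual cut. Choose $d$ polynomially large so that there are at most $m$ queries, each on at most $m^{\epsilon/10}$ vertices. Draw one design and one noise vector, and use them for all queries.

With probability at least $m^{-1}-m^{-2}$, the algorithm works on this draw and Theorem 7 holds along the whole correct sequence of queries. Verify the resulting cut, and repeat the experiment $O(m)$ times. This is an RP algorithm for maximum cut. ∎

### C. Proof of Corollary 9

Take $\mathcal V=\{0\}$, no auxiliary columns, and any $\beta<1$. Lemmas 10–17 and both constructions apply as written, and the positive-definiteness checks are no longer needed. By Lemma 12, the minimizers are those of the stated $\ell_0$ problem. The argument for Corollary 8 then applies. ∎
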